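\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{An exact solution for stochastic synchrony among many unequal cells
with sinusoidal responses and weak, balanced feedforward input}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A neuron in the deep cerebellar nuclei pools the spikes of tens of Purkinje
cells, but the usual formulas for stochastic synchrony between unequal cells
describe only pairs. This paper solves a many-cell problem. Any number $N$ of
phase oscillators with the same intrinsic frequency $\Omega$ receive a common
Poisson train through a raised-cosine phase response curve (PRC), with
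arbitrary distinct positive weights. Each excitatory pulse is followed, after a
delay $d$ shorter than one period, by an inhibitory pulse of the same weight. In
the limit of weak pulses the joint stationary density of the phases is an
explicit integral involving one $N\times N$ determinant, and the delay enters
only through $\cot(\Omega d/2)$. The same formula holds for a class of averaged
phase equations with first-harmonic PRCs in which input correlation, firing rate
and PRC shape vary among the cells, subject to an explicit constraint. When the
firing rates in this class are equal the density is elementary. The enhancement
of $N$-fold coincidences is then the product of the enhancements of all pairs,
and the multi-information is the sum of the pairwise mutual informations.
\end{abstract}

\section{Introduction}

The output of the cerebellar cortex is carried by Purkinje cells, which converge
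on the neurons of the deep cerebellar nuclei (DCN). The response of a DCN neuron
depends on how many of its afferents fire together \cite{person}. One candidate
source for these coincidences is stochastic synchrony, in which uncoupled
oscillators acquire similar phases because they share fluctuating inputs
\cite{teramae}.

Verduzco-Flores \cite{verduzco} developed this proposal for Purkinje cells,
whose excitatory inputs are followed by delayed feedforward inhibition. He
combined the two effects into an {\it equivalent PRC}, and used simulations of
20 cells converging on a DCN neuron to study three factors: input correlation,
heterogeneity, and PRC shape. The object behind those simulations is the joint
stationary Probability Density Function (PDF) of all the phases. It solves a
degenerate Fokker--Planck equation in as many variables as there are cells.

Exact results on this equation have been confined to two extremes. For two
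weakly driven cells the phase difference is a one-dimensional diffusion, and its
PDF is known for partially correlated inputs \cite{nakao,marella} and for
unequal PRCs and frequencies \cite{burton,zhou}. At the other extreme,
oscillators with identical sinusoidal PRCs admit a low-dimensional description
if their frequencies are equal, or if they are infinitely many and their
frequencies are Lorentzian \cite{nagai,braun,pimenova}. Related equations have
been solved in the theory of disordered wires, for instance at two energies
\cite{berezinskii}, or for many channels at one complex energy \cite{fyodorov}.
The closest many-body result is that of Rowlands and Lamacraft \cite{rowlands},
who found that quantum spins with different frequencies and equal coupling to a
common noise form a Richardson--Gaudin model, and obtained their relaxation
spectrum. I know of no earlier formula for the stationary PDF of three or more
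oscillators with unequal PRCs.

This paper contains two sets of results. The first gives that PDF for any number
of cells, provided that the inputs are weak, the PRCs contain only a constant
and a first harmonic, and the population satisfies a condition that I call
{\it alignment} (Theorem \ref{thm:main}). For three or more cells alignment is a
real restriction. Balanced feedforward inhibition, however, produces it without
tuning: cells that share an intrinsic frequency, an input train and a
raised-cosine PRC are aligned for every choice of distinct positive synaptic
weights (Theorem \ref{thm:ffi}).

The second set of results uses the solution to examine the three factors in
aligned populations. For equal firing rates the PDF has a closed form, and two
measures of $N$-cell synchrony reduce exactly to products or sums over pairs
(Theorem \ref{thm:equal}). It is also shown that a very short inhibitory delay
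makes cells with fixed unequal weights independent, and that for certain wirings
a change of input pattern alters the input correlations but leaves synchrony
unchanged at every order.

The proof removes one cell at a time. A change of variables of Darboux type
\cite{matveev} turns the phases measured from one cell into a copy of the
population without that cell. It uses one auxiliary angle, which turns out to be
independent of the copy. The idea of looking for this independence comes from
the Brownian versions of Burke's theorem \cite{oconnell}.

\section{Models}

The first subsection reduces the model with delayed inhibition to a diffusion.
The second states the solution, and the following two prove it. Phases are taken
modulo $2\pi$, and a cell spikes at phase $0$. A {\it rotation} adds the same
angle to all phases. PDFs of phases are taken relative to the uniform
probability measure, so independent uniform phases have PDF $1$.

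I use repeatedly the standard fact that, for a stochastic differential equation
with smooth coefficients on a torus and generator $L$, a probability measure
$\mu$ is stationary if and only if $\int LF\,d\mu=0$ for all smooth $F$.

\subsection{Reduction to an averaged phase equation}

Consider $N$ cells and finitely many independent Poisson trains with rates
$r_m$. Between pulses, $\dot\theta_j=\Omega+\varepsilon^2\eta_j$, with
$\Omega>0$. A spike of train $m$ at time $t$ causes the two shifts
\begin{equation}
\begin{aligned}
 \theta_j&\mapsto\theta_j+\varepsilon w_{jm}\Delta(\theta_j)
 &&\text{at time } t,\\
 \theta_j&\mapsto\theta_j-\varepsilon w_{jm}\Delta(\theta_j)
 &&\text{at time } t+d,
\end{aligned}
\label{eq:pulses}
\end{equation}
where $\Delta(\theta)=1-\cos\theta$. This is the balanced case of the model in
\cite{verduzco}, with a raised cosine as the type I PRC. Assume that
$\psi=\Omega d$ lies in $(0,2\pi)$. To first order, the equivalent PRC is a
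multiple of
\[
 \Delta_{eq}(\theta)=\Delta(\theta)-\Delta(\theta+\psi)
 =-2\sin(\psi/2)\sin(\theta+\psi/2).
\]
For each $\varepsilon$ fix any initial phases, and take a weak limit point, as
$\tau\to\infty$, of $\tau^{-1}\int_0^\tau\mathrm{Law}(\theta(t))\,dt$. A weak
limit point of these measures as $\varepsilon\to0$ will be called a
{\it limit law}.

The averaged equation for weak white noises acting through the PRCs
$c_{jm}+\sqrt2\,g_{jm}\sin\theta$ is \cite{nakao}
\begin{equation}
 d\theta_j=\omega_j\,dt+\sum_m\Big[c_{jm}\,dW_m
 +g_{jm}\big(\cos\theta_j\,dW_m'+\sin\theta_j\,dW_m''\big)\Big],
 \label{eq:avg}
\end{equation}
where all the Brownian motions are independent. Its It\^o and Stratonovich forms
coincide, and its generator $L$ commutes with rotations. The number $\omega_j$
is the mean angular frequency of cell $j$, up to a common offset. The next
proposition is an averaging argument of the usual kind. Its purpose is to find
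the coefficients that the delay produces.

\begin{proposition}\label{prop:avg}
Every limit law of \eqref{eq:pulses} is stationary for \eqref{eq:avg} with
\[
 c_{jm}=0,\qquad g_{jm}=w_{jm}\sqrt{r_m(1-\cos\psi)},\qquad
 \omega_j=\eta_j+\frac12\cot\frac{\psi}{2}\,\sum_m g_{jm}^2 .
\]
\end{proposition}

\begin{proof}
Let $\tilde N_m(ds)$ be the counting measure of train $m$ minus $r_m\,ds$.
Because the pulses are balanced, their signed counting measure is
$\kappa_m(ds)=\tilde N_m(ds)-\tilde N_m(ds-d)$. Include the pending inhibition
in the phase by setting
\[
 \hat\theta_j(t)=\theta_j(t)-\varepsilon\sum_m w_{jm}\int_{(t-d,t]}
 \Delta\big(\theta_j(t)+\Omega(s+d-t)\big)\,\tilde N_m(ds).
\]
Fix $t\ge d$, and write $\theta_j^0(s)=\theta_j(t)+\Omega(s-t)$ and
$J_j(s)=\sum_mw_{jm}\int_{(t,s)}\Delta(\theta_j^0)\,d\kappa_m$. Taylor's formula
gives, almost surely,
\[
 \hat\theta_j(t+1)-\hat\theta_j(t)
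 =\Omega+\varepsilon A_j+\varepsilon^2B_j+O(\varepsilon^3),
\]
where
\begin{align*}
 A_j&=\sum_mw_{jm}\int_{(t,t+1]}\Delta_{eq}(\theta_j^0)\,d\tilde N_m,\\
 B_j&=\eta_j+\sum_mw_{jm}\Big[\int_{(t,t+1]}\Delta'(\theta_j^0)J_j\,d\kappa_m\\
 &\hspace{3.2cm}
 -J_j(t+1)\int_{(t+1-d,t+1]}\Delta'(\theta_j^0+\psi)\,d\tilde N_m\Big].
\end{align*}
Here and below the constants in error terms are polynomial in the number of
spikes in $(t-d,t+1]$, so they have all moments.

Given the spikes up to time $t$, the $A_j$ have mean zero and covariances
\[
 \sum_mr_mw_{jm}w_{km}\int_0^1
 \Delta_{eq}(\theta_j+\Omega s)\,\Delta_{eq}(\theta_k+\Omega s)\,ds .
\]
Averaged over rotations, this is $\sum_mg_{jm}g_{km}\cos(\theta_j-\theta_k)$.

Next, $\theta(t)=\theta(t-d)+\Omega d+O(\varepsilon)$, and $\theta(t-d)$ is
independent of the spikes in $(t-d,t+1]$. Up to an error $O(\varepsilon)$ we may
therefore average $B_j$ over those spikes with $\theta(t)$ held fixed. Since
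$B_j-\eta_j$ is a double integral against compensated Poisson measures, only
pairs of pulses caused by the same spike contribute. These consist of an
excitation in $(t,t+1]$ and its own inhibition, delivered or pending. The result
is
\[
 \eta_j-\sum_mr_mw_{jm}^2\int_0^1
 \Delta(\theta_j+\Omega s)\,\Delta'(\theta_j+\Omega s+\psi)\,ds .
\]
Averaged over rotations, this is
$\eta_j+\frac12\sin\psi\sum_mr_mw_{jm}^2=\omega_j$.

Let $F$ be smooth and rotation invariant. The time average of
$E[F(\hat\theta(t+1))-F(\hat\theta(t))]$ tends to zero. Expand this difference
to second order, divide by $\varepsilon^2$, and let $\varepsilon\to0$. A limit
law $\mu$ is rotation invariant, because
$\theta(t+s)=\theta(t)+\Omega s+O(\varepsilon)$ in mean for each fixed $s$. The
two averages above thus give $\int LF\,d\mu=0$. Averaging a general smooth $F$
over rotations extends this to all $F$.
\end{proof}

\subsection{Aligned populations and their stationary phase PDF}

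For a population obeying \eqref{eq:avg}, define
\[
 G_{jk}=\sum_mg_{jm}g_{km},\qquad
 D_{jk}=\frac12\sum_m\big[(c_{jm}-c_{km})^2+g_{jm}^2+g_{km}^2\big].
\]
The difference $\theta_k-\theta_j$ has drift $\omega_k-\omega_j$ and diffusion
coefficient $D_{jk}-G_{jk}\cos(\theta_k-\theta_j)$.

\begin{definition}
The population is {\it aligned} if there are distinct real numbers
$u_1,\dots,u_N$, real numbers $f_1,\dots,f_N$, and a real number $\nu$ such
that, for $j\ne k$,
\begin{equation}
\begin{gathered}
 G_{jk}=\frac{f_k-f_j}{\sinh(u_k-u_j)}>0,\qquad
 D_{jk}=G_{jk}\cosh(u_k-u_j),\\
 \omega_k-\omega_j=\nu\,(f_k-f_j).
\end{gathered}
\label{eq:aligned}
\end{equation}
\end{definition}

The distance $|u_k-u_j|$ measures how differently two cells are driven, and
$\nu$ measures the spread of firing rates relative to the noise. Every pair with
$0<G_{12}<D_{12}$ is aligned. The following two populations have a single input,
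and are aligned for every $N$.
\begin{enumerate}
\item {\it Unequal amplitudes.} Let $c_j=0$, let the $g_j>0$ be distinct, and
let $\omega_j=\omega_0+\nu g_j^2/2$. Then \eqref{eq:aligned} holds with
$u_j=\log g_j$ and $f_j=g_j^2/2$.
\item {\it Unequal shapes.} For a real number $v$, let
\begin{equation}
 c_j=\tanh(u_j-v),\qquad g_j=\sech(u_j-v),\qquad \omega_j=\omega_0+\nu c_j .
 \label{eq:shape}
\end{equation}
These PRCs have the same mean square, and range from type II to type I. Here
\eqref{eq:aligned} holds with $f_j=\tanh(u_j-v)$.
\end{enumerate}
For fixed $u$ and $\nu$ the equations in \eqref{eq:aligned} are linear in $f$.
Independent inputs of these kinds can therefore be superposed, which gives
aligned populations with partial input correlation.

The solution needs some notation. For $j\ge2$ let $T_j$ be the diffeomorphism of
the circle defined by
\[
 \tan\frac{T_j(z)}2=k_j\tan\frac z2,\qquad k_j=\tanh\frac{u_j-u_1}2 .
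\]
Let $\pi_\nu$ be the probability measure on $(-\pi,\pi)$ proportional to
$e^{\nu\alpha}d\alpha$. For $y\in\mathbb R^N$ let $Q=Q(\theta,y)$ be the complex
symmetric matrix with
\begin{equation}
 Q_{jj}=y_j+i,\qquad
 Q_{jl}=\frac{\sin\frac{\theta_j-\theta_l}2}{\sinh\frac{u_j-u_l}2}
 +i\,\frac{\cos\frac{\theta_j-\theta_l}2}{\cosh\frac{u_j-u_l}2}\quad(j\ne l).
 \label{eq:Q}
\end{equation}
The matrix $(\sech\frac{u_j-u_l}2)$ is positive definite, since $\sech$ has a
positive Fourier transform. The matrix $(\cos\frac{\theta_j-\theta_l}2)$ is
positive semidefinite with unit diagonal. Their entrywise product
$\operatorname{Im}Q$ is thus positive definite, and the eigenvalues of $Q$ lie
in the upper half plane. Let $\Theta(Q)$ be the sum of their arguments, each
taken in $(0,\pi)$. Adding $2\pi$ to a phase does not change the eigenvalues.

\begin{theorem}\label{thm:main}
For an aligned population, equation \eqref{eq:avg} has a unique stationary law
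$\mu_N$. It depends on $u$ and $\nu$, but not on $f$.
\begin{enumerate}
\item[(a)] The law $\mu_1$ is uniform. For $N\ge2$, take independently a uniform
phase $\theta_1$, an angle $\alpha$ with law $\pi_\nu$, and $(x_2,\dots,x_N)$
with the stationary law $\mu_{N-1}$ of cells $2,\dots,N$. Set
\begin{equation}
 \theta_j=\theta_1+T_j\big(\alpha+T_j(x_j)\big),\qquad j=2,\dots,N.
 \label{eq:rec}
\end{equation}
Then $(\theta_1,\dots,\theta_N)$ has law $\mu_N$.
\item[(b)] With $Z_\nu=\int_0^\pi e^{-2\nu\phi}\,d\phi$, the PDF of $\mu_N$ is
\begin{equation}
 \rho_N(\theta)=\frac1{Z_\nu^N}\int_{\mathbb R^N}
 \frac{e^{-2\nu\Theta(Q(\theta,y))}}{|\det Q(\theta,y)|^2}\,dy .
 \label{eq:pdf}
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) produces an exact sample from $N$ uniform angles and $N-1$ truncated
exponentials. The integrand in (b) has the form of the Hua--Pickrell weight of
random matrix theory \cite{borodin}. The consequence for feedforward inhibition
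is as follows.

\begin{theorem}\label{thm:ffi}
In the model \eqref{eq:pulses} with $0<\Omega d<2\pi$, suppose there is one
input train of any positive rate, the intrinsic frequencies are equal, and the
weights $w_1,\dots,w_N$ are positive and distinct. Then there is exactly one
limit law. It is given by \eqref{eq:rec} and \eqref{eq:pdf} with
\[
 u_j=\log w_j,\qquad \nu=\cot\frac{\Omega d}{2}.
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:avg} gives the first example above, with $g_j$
proportional to $w_j$ and $\nu=\cot(\psi/2)$. Only differences of the $u_j$
matter. Apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Removing one cell}\label{sec:remove}

This subsection proves uniqueness and part (a) of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:unique}
Suppose that $G_{jk}>0$ for all $j,k$, and that no two cells have the same
coefficients in \eqref{eq:avg}. Then a stationary law with full support is the
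only stationary law.
\end{lemma}

\begin{proof}
Let $X_m=\sum_jg_{jm}\cos\theta_j\,\partial_j$ and
$Y_m=\sum_jg_{jm}\sin\theta_j\,\partial_j$. Consider the constant vector fields
\[
 \sum_j\omega_j\partial_j,\qquad \sum_jc_{jm}\partial_j,\qquad
 [X_m,Y_n]=\sum_jg_{jm}g_{jn}\partial_j .
\]
Their coefficients separate the cells, because $G_{jk}>0$ excludes
$(g_{jm})_m=-(g_{km})_m$. Bracketing $\sum_jb_j\partial_j$ with
$\sum_jv_je^{i\theta_j}\partial_j$ multiplies each $v_j$ by $ib_j$. Polynomials
in these operations, applied to $X_m+iY_m$, therefore isolate each
$e^{i\theta_j}\partial_j$. So the noise fields and their iterated brackets with
the noise fields and the drift span every tangent space. By H\"ormander's
theorem \cite{hairer}, the transition operators $\mathcal P_t$, $t>0$, map
bounded functions to continuous ones.

If a stationary law with full support has an invariant set $\Lambda$, then the
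continuous function $\mathcal P_t1_\Lambda$ takes only the values $0$ and $1$,
so it is constant. Every such law is thus ergodic. Its average with any other
stationary law also has full support and is ergodic, so the two laws coincide.
\end{proof}

The case $N=1$ is immediate (a single cell is assumed to receive some input).
Define $\mu_N$ by the recursion \eqref{eq:rec}. It is rotation invariant. It has
full support by induction, since for fixed $\alpha$ the map \eqref{eq:rec} is a
diffeomorphism of the torus. By Lemma \ref{lem:unique} it remains to prove that
$\mu_N$ is stationary. Assume this for $N-1$ cells.

\paragraph{Step 1: one input suffices.}
Stationarity of a rotation invariant law need only be tested on rotation
invariant functions $F$. For these $\sum_j\partial_jF=0$, and \eqref{eq:aligned}
gives
\begin{equation}
 LF=\nu\sum_jf_j\partial_jF-\sum_{j<k}(f_k-f_j)\,
 \frac{\cosh(u_k-u_j)-\cos(\theta_k-\theta_j)}{\sinh(u_k-u_j)}\,
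 \partial_j\partial_kF .
 \label{eq:Lf}
\end{equation}
This is linear in $f$. The vectors $(\tanh(u_j-v))_j$, $v\in\mathbb R$, span
$\mathbb R^N$, because as functions of $v$ their entries have different poles.
It is therefore enough to treat the population \eqref{eq:shape}.

Rescale time so that $g_1=1$, and subtract $c_1$ and $\omega_1$ from all the
$c_j$ and $\omega_j$. The subtraction does not affect phase differences. Define
$\chi$ by $\cos\chi=\tanh(v-u_1)$ and $\sin\chi=\sech(v-u_1)$, and put
\[
 p_j=g_j\cosh(u_j-u_1),\qquad s_j=g_j\sinh(u_j-u_1).
\]
The addition formulas show that the rescaled coefficients satisfy
\begin{equation}
 p_j-s_j\cos\chi=1,\qquad c_j=s_j\sin\chi,\qquad \omega_j=\nu s_j .
 \label{eq:norm}
\end{equation}
On a torus with coordinates $z_2,\dots,z_N$ define the vector fields
\begin{gather*}
 K=\sum\partial_j,\qquad P=\sum p_j\partial_j,\qquad S=\sum s_j\partial_j,\\
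 X=\sum g_j\cos z_j\,\partial_j,\qquad Y=\sum g_j\sin z_j\,\partial_j .
\end{gather*}
Then $K=P-\cos\chi\,S$ and $XK=KX+Y$. The generator of cells $2,\dots,N$ is
\[
 L'=\nu S+\tfrac12\big(\sin^2\!\chi\,S^2+X^2+Y^2\big).
\]
We will also need the operator
\begin{equation}
 \bar L=\nu S-\tfrac12Y+\tfrac12\big(\sin^2\!\chi\,S^2+(K+X)^2+Y^2\big)
 =L'+K\big(X+\tfrac12K\big).
 \label{eq:Lbar}
\end{equation}
Since $\mu_{N-1}$ is stationary for $L'$ and is rotation invariant,
\begin{equation}
 \int\bar LF\,d\mu_{N-1}=0\qquad\text{for all smooth }F.
 \label{eq:ind}
\end{equation}

\paragraph{Step 2: the phases as seen from cell 1.}
Let $\delta_j=\theta_j-\theta_1$. The It\^o integrals
\[
 dA=\cos\theta_1\,dW'+\sin\theta_1\,dW'',\qquad
 dB=\sin\theta_1\,dW'-\cos\theta_1\,dW''
\]
define Brownian motions, and $W,A,B$ are independent. By \eqref{eq:norm},
\[
 d\delta_j=\nu s_j\,dt+s_j\sin\chi\,dW+(g_j\cos\delta_j-1)\,dA
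 -g_j\sin\delta_j\,dB .
\]
Passing to Stratonovich form adds the drift $-\frac12g_j\sin\delta_j$. With
\[
 H=\cos\chi\,A+\sin\chi\,W+\nu t,\qquad
 H^\perp=-\sin\chi\,A+\cos\chi\,W,\qquad \hat B=B+\tfrac t2,
\]
the equation becomes
\begin{equation}
 d\delta=S\circ dH+(X-P)\circ dA-Y\circ d\hat B .
 \label{eq:delta}
\end{equation}

Let $T$ act as $T_j$ on coordinate $j$. If $z_j=T_j(\zeta_j)$, then
\begin{equation}
 \frac{d\zeta_j}{dz_j}=\frac{p_j+g_j\cos\zeta_j}{s_j}
 =\frac{s_j}{p_j-g_j\cos z_j}=\frac{\sin\zeta_j}{\sin z_j}.
 \label{eq:Tprime}
\end{equation}
So passing from $z$ to $\zeta=T^{-1}z$ transforms the vector fields by the rule
\begin{equation}
 S\mapsto X+P,\qquad X-P\mapsto-S,\qquad Y\mapsto Y .
 \label{eq:swap}
\end{equation}
In particular $a=T^{-1}\delta$ obeys
\begin{equation}
 da=(X+P)\circ dH-S\circ dA-Y\circ d\hat B .
 \label{eq:a}
\end{equation}

\paragraph{Step 3: the auxiliary angle.}
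Let $\alpha$ solve, on the circle,
\[
 d\alpha=(1+\cos\alpha)\circ dH-\sin\alpha\circ d\hat B,
\]
and define
\[
 dU=\cos\alpha\circ dH-\sin\alpha\circ d\hat B,\qquad
 dV=\sin\alpha\circ dH+\cos\alpha\circ d\hat B .
\]
Thus $d\alpha=dH+dU$. Put $b_j=a_j-\alpha$. In \eqref{eq:a}, expand
$\cos(b_j+\alpha)$ and $\sin(b_j+\alpha)$, and subtract
$K\,d\alpha=(P-\cos\chi\,S)(dH+dU)$. This gives
\[
 db=S\circ dR+(X-P)\circ dU-Y\circ dV,
\]
where
\[
 dR=\cos\chi\,(dH+dU)-dA=\cos\chi\,(dU+\nu\,dt)+\sin\chi\,dH^\perp .
\]
The equation for $b$ has the same form as \eqref{eq:delta}, so the rule
\eqref{eq:swap} can be used again. For $x=T^{-1}b$ it yields
\[
 dx=(X+P)\circ dR-S\circ dU-Y\circ dV .
\]
Setting $\xi_1=U+\nu t$, $\xi_2=V-t/2$ and $\xi_3=H^\perp$, this reads
\begin{equation}
 dx=\big(\nu S-\tfrac12Y\big)\,dt+\sum_{n=1}^3E_n\circ d\xi_n,
 \label{eq:x}
\end{equation}
with $E_1=\cos\chi\,(X+P)-S$, $E_2=-Y$ and $E_3=\sin\chi\,(X+P)$. Rotating the
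pair $(E_1,E_3)$ by the angle $\chi$ gives $(K+X,\ \sin\chi\,S)$. Hence
\[
 \nu S-\tfrac12Y+\tfrac12\sum_nE_n^2=\bar L .
\]

\paragraph{Step 4: independence.}
The martingale parts of $\xi_1,\xi_2,\xi_3$ are independent standard Brownian
motions. Their covariations with $\alpha$ are
$d\langle\alpha,\xi_n\rangle=\sigma_n(\alpha)\,dt$, where
\[
 \sigma_1=1+\cos\alpha,\qquad\sigma_2=\sin\alpha,\qquad\sigma_3=0 .
\]
In It\^o form, $U$ has drift $\nu\cos\alpha-\sin\alpha$, and $V$ has drift
$\nu\sin\alpha+\cos\alpha+\frac12$. So for each $n$ the drift of $\xi_n$ is
$\sigma_n'+\nu\sigma_n$. Likewise $\alpha$ has drift $\sigma_1'+\nu\sigma_1$,
and $d\langle\alpha\rangle=2\sigma_1\,dt$. By \eqref{eq:x} and It\^o's formula,
the generator of the diffusion $(\alpha,x)$ sends $\varphi(\alpha)F(x)$ to
\[
 e^{-\nu\alpha}\big(e^{\nu\alpha}\sigma_1\varphi'\big)'F
 +\sum_ne^{-\nu\alpha}\big(e^{\nu\alpha}\sigma_n\varphi\big)'E_nF
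 +\varphi\,\bar LF .
\]
Integrate this against $\pi_\nu\otimes\mu_{N-1}$. The first two terms give zero
because $\sigma_n(\pm\pi)=0$, and the last gives zero by \eqref{eq:ind}. Sums of
products are dense in $C^2$, so $\pi_\nu\otimes\mu_{N-1}$ is stationary for
$(\alpha,x)$.

Finally $\delta=T(\alpha+Tx)$, and $\delta$ solves the closed equation
\eqref{eq:delta}. The image of $\pi_\nu\otimes\mu_{N-1}$ is therefore stationary
for the phase differences. This proves that $\mu_N$ is stationary. \qed

\subsection{Obtaining the determinant}

Part (a) says that $\mu_N$ has the continuous PDF determined by rotation
invariance and by
\begin{equation}
 \rho_N(0,\delta)=\int\pi_\nu(d\alpha)\,\rho_{N-1}(x)
 \prod_{j\ge2}\frac{dx_j}{d\delta_j},
 \label{eq:pdfrec}
\end{equation}
where $\delta=Ta$, $a_j=\alpha+b_j$ and $b=Tx$. The right side of
\eqref{eq:pdf} is rotation invariant and equals $1$ when $N=1$. To prove (b) it
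is enough to show that it satisfies \eqref{eq:pdfrec}. The reason will be that
removing a cell amounts to taking a Schur complement, as removing a node does in
Nevanlinna--Pick interpolation \cite{agler}.

Take $\theta_1=0$, $u_1=0$ and $y_1=\tan(\alpha/2)$. We ignore the null set on
which one of the cosines below vanishes. With $t_j=\tan(\theta_j/2)$, the
off-diagonal entries in \eqref{eq:Q} are
\begin{equation}
 Q_{jl}=\frac{\cos\frac{\theta_j}2\cos\frac{\theta_l}2}
 {\cosh\frac{u_j}2\cosh\frac{u_l}2}
 \left[\frac{t_j-t_l}{k_j-k_l}+i\,\frac{1+t_jt_l}{1-k_jk_l}\right],
 \label{eq:Qt}
\end{equation}
where $k_1=0$. Let $\tilde Q$ be the matrix \eqref{eq:Q} of cells $2,\dots,N$ at
the phases $x$. For distinct $j,l\ge2$ put
\[
 \Gamma_{jl}=\frac{k_j+k_l}{k_j-k_l}\,\sin\frac{a_j-a_l}2
 +i\,\frac{1+k_jk_l}{1-k_jk_l}\,\cos\frac{a_j-a_l}2 .
\]
This is unchanged if $a$ is replaced by $b$. Substitute $t_j=k_j\tan(a_j/2)$ in
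\eqref{eq:Qt} to obtain $Q$, and $t_j=k_j^{-1}\tan(b_j/2)$ to obtain $\tilde Q$.
The results are
\begin{align*}
 Q_{jl}&=\tfrac12n_jn_l\big[\Gamma_{jl}+ie^{-i(a_j+a_l)/2}\big],&
 n_j&=\frac{\cos(\delta_j/2)}{\cosh(u_j/2)\cos(a_j/2)},\\
 \tilde Q_{jl}&=\tfrac12\tilde n_j\tilde n_l
 \big[\Gamma_{jl}-ie^{-i(b_j+b_l)/2}\big],&
 \tilde n_j&=\frac{\cos(x_j/2)}{k_j\cosh(u_j/2)\cos(b_j/2)} .
\end{align*}
The imaginary parts of these two identities also hold for $j=l$, with the real
term of $\Gamma$ omitted. In addition $Q_{1j}=in_je^{-ia_j/2}$ and
$Q_{11}=ie^{-i\alpha/2}/\cos(\alpha/2)$, so that
\[
 \frac{Q_{j1}Q_{1l}}{Q_{11}}
 =\tfrac i2\,n_jn_l\,e^{-i(a_j+a_l)/2}\,(1+e^{i\alpha}).
\]
Subtracting, we find the Schur complement
\begin{equation}
 Q_{jl}-\frac{Q_{j1}Q_{1l}}{Q_{11}}=\lambda_j\lambda_l\,\tilde Q_{jl},
 \qquad \lambda_j=n_j/\tilde n_j .
 \label{eq:schur}
\end{equation}
On the diagonal the imaginary parts agree, so \eqref{eq:schur} holds there with
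$\tilde Q_{jj}=\tilde y_j+i$ for a real $\tilde y_j$. The number
$\tilde y_j-\lambda_j^{-2}y_j$ does not depend on $y_2,\dots,y_N$. Since
$T_j'(z)=k_j\cos^2(T_j(z)/2)/\cos^2(z/2)$, we also have
\[
 \lambda_j^2=T_j'(a_j)\,T_j'(x_j)=\frac{d\delta_j}{dx_j}.
\]

Equation \eqref{eq:schur} implies
\[
 |\det Q|^2=(1+y_1^2)\,|\det\tilde Q|^2\prod_{j\ge2}\lambda_j^4,\qquad
 \Theta(Q)=\frac{\pi-\alpha}2+\Theta(\tilde Q).
\]
For the second formula, note that $\Theta$ is a continuous branch of $\arg\det$
on the convex set of symmetric matrices with positive definite imaginary part.
Schur complements, and congruences by invertible real diagonal matrices,
preserve this positivity. Hence $\Theta$ is invariant under such congruences,
and $\Theta(Q)$ is $\arg Q_{11}$ plus $\Theta$ of the Schur complement: both
statements hold modulo $2\pi$, and they hold exactly at $i$ times the identity.

Now change variables in \eqref{eq:pdf}, using $dy_j=\lambda_j^2\,d\tilde y_j$
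for $j\ge2$ and
\[
 \frac{e^{-\nu(\pi-\alpha)}\,dy_1}{Z_\nu\,(1+y_1^2)}=\pi_\nu(d\alpha).
\]
This gives \eqref{eq:pdfrec}, and completes the proof of Theorem
\ref{thm:main}. \qed

\section{Exact explorations of synchronization with delayed inhibition}

Two measures of $N$-cell synchrony will be used. The {\it coincidence gain} is
$\rho_N(0,\dots,0)$. It is the factor by which the probability that all cells
are within a short window of the spike phase exceeds its value for independent
cells, in the limit where the window shrinks with $N$ fixed. The
{\it multi-information} is $I_N=\int\log\rho_N\,d\mu_N$. Each phase is uniform,
so $I_2$ is the mutual information between two phases.

\subsection{The effect of heterogeneity}

It was suggested in \cite{verduzco} that plasticity might promote synchrony by
equalizing firing rates. In an aligned population this is the case $\nu=0$. In
Theorem \ref{thm:ffi} it occurs when the delay is half a period.

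\begin{theorem}\label{thm:equal}
For an aligned population with $\nu=0$, let $\ell_j=e^{u_j}$. Then
\begin{equation}
 \rho_N(\theta)=\frac{\prod_{j<k}|\ell_j^2-\ell_k^2|}
 {\Big|\det\big(\ell_j^{\,n}\,e^{i(-1)^n\theta_j/2}\big)
 _{1\le j\le N,\ 0\le n<N}\Big|^2}.
 \label{eq:vander}
\end{equation}
This PDF is largest when all the phases coincide, and
\begin{equation}
 \rho_N(0,\dots,0)=\prod_{j<k}\frac{\ell_j+\ell_k}{|\ell_j-\ell_k|},\qquad
 I_N=-\sum_{j<k}\log\big(1-e^{-2|u_j-u_k|}\big).
 \label{eq:pairs}
\end{equation}
\end{theorem}

\begin{proof}
Since $\mu_N$ does not depend on $f$, we may use the population of Section
\ref{sec:remove}. When $\nu=0$, the processes $H,H^\perp,B$ are independent
Brownian motions, and \eqref{eq:a} becomes
\[
 da=(K+X)\circ dH+\sin\chi\,S\circ dH^\perp-Y\circ d\hat B .
\]
Its generator is $\bar L$, so by \eqref{eq:ind} the law $\mu_{N-1}$ is
stationary for $a$. Uniqueness then gives a recursion without the auxiliary
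angle. Under $\mu_N$ we have $\delta=Ta$, where $a$ has law $\mu_{N-1}$. By
\eqref{eq:Tprime},
\begin{equation}
 \rho_N(0,\delta)=\frac{\rho_{N-1}(a)}{\prod_{j\ge2}|T_j'(a_j)|},\qquad
 \frac1{|T_j'(a_j)|}=\frac{\cosh(u_j-u_1)+\cos a_j}{\sinh|u_j-u_1|}.
 \label{eq:short}
\end{equation}
The last expression has its maximum $\coth(|u_j-u_1|/2)$ at $a_j=0$. The mean of
its logarithm over a uniform $a_j$ is $-\log(1-e^{-2|u_j-u_1|})$. Induction
proves \eqref{eq:pairs} and the claim about the maximum.

Let $V_N(\theta)$ be the determinant in \eqref{eq:vander}. The right side of
\eqref{eq:vander} is unchanged by rotations and by a common scaling of the
$\ell_j$. So take $\theta_1=0$ and $\ell_1=1$, which makes every entry of the
first row equal to $1$. Working from right to left, subtract from each column
the preceding one. With $\sigma=(-1)^n$, and using
$k_j=(\ell_j-1)/(\ell_j+1)$, the new entries are
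\[
 \ell_j^{\,n}\big(\ell_je^{-i\sigma\delta_j/2}-e^{i\sigma\delta_j/2}\big)
 =(\ell_j-1)\,\frac{\cos(\delta_j/2)}{\cos(a_j/2)}\;
 \ell_j^{\,n}e^{-i\sigma a_j/2}.
\]
Hence
$|V_N(0,\delta)|^2=|V_{N-1}(a)|^2\prod_{j\ge2}|\ell_j^2-1|\,|T_j'(a_j)|$.
The right side of \eqref{eq:vander} therefore satisfies \eqref{eq:short}, and it
equals $1$ for $N=1$.
\end{proof}

Each factor and each summand in \eqref{eq:pairs} is the corresponding quantity
for one pair. So, for these populations, reducing the distances $|u_j-u_k|$
increases both measures of synchrony for every $N$.

The opposite kind of heterogeneity, with equal PRCs and arbitrary distinct
firing rates, is a boundary case of Theorem \ref{thm:main}. It behaves very
differently.

\begin{corollary}\label{cor:rates}
In \eqref{eq:avg} take one input, $c_j=0$, $g_j=g>0$, and distinct $\omega_j$.
There is a unique stationary law. It is obtained as in Theorem
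\ref{thm:main}(a), with \eqref{eq:rec} replaced by
\[
 \cot\frac{\theta_j-\theta_1}2
 =\frac{g^2\,\mathcal E}{\omega_j-\omega_1}-\tan\frac{x_j}2,
\]
where $\mathcal E$ is an independent exponential variable of mean $1$. Its
coincidence gain is exactly $1$ for every $N$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to the amplitudes $g_j^2=g^2+2\omega_j/\nu$, and
let $\nu\to\infty$. Then $2\nu k_j\to(\omega_j-\omega_1)/g^2$, and
$\nu(\pi-\alpha)\to\mathcal E$ in law. By induction on $N$, the identity
\[
 \cot\frac{\delta_j}2=\frac1{k_j}\tan\frac{\pi-\alpha-T_j(x_j)}2
\]
shows that the stationary laws converge to the stated one. The coefficients of
\eqref{eq:avg} converge, so the limit is stationary. It has full support, and is
unique by Lemma \ref{lem:unique}.

The analogue of \eqref{eq:pdfrec} holds with Jacobians bounded by a polynomial
in $\mathcal E$, so the PDF is continuous. At $\delta_j=0$ we have $x_j=\pi$ and
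$dx_j/d\delta_j=1$, whatever the value of $\mathcal E$. Thus
$\rho_N(0,\dots,0)=\rho_{N-1}(\pi,\dots,\pi)=\rho_{N-1}(0,\dots,0)$.
\end{proof}

These cells are strongly dependent when their rates are close. Even so, exact
coincidences of every order occur only at the chance level.

\subsection{The effect of the delay}

In Theorem \ref{thm:ffi} the first-order equivalent PRC is a pure sinusoid for
every delay. The delay changes its amplitude and phase in the same way for all
cells, which alone would have no effect on the stationary law. The delay acts
instead through the net phase advance that a pulse and its own inhibition
produce at second order. An increase of firing rate under balanced input was
observed in \cite{verduzco}. For unequal weights the rate shift differs among
the cells, and $\nu$ measures it against the noise that synchronizes them.

\begin{corollary}\label{cor:delay}
In the setting of Theorem \ref{thm:ffi}, with $\nu=\cot(\Omega d/2)$,
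\[
 \bigg|\log\rho_N(0,\dots,0)-\sum_{j<k}\log\frac{w_j+w_k}{|w_j-w_k|}\bigg|
 \le2\pi|\nu|N .
\]
If $N$ and the weights are fixed and $d\to0$, then $\rho_N\to1$ uniformly.
\end{corollary}

\begin{proof}
In \eqref{eq:pdf}, both $e^{-2\nu\Theta}$ and $(Z_\nu/\pi)^N$ lie between $1$
and $e^{-2\pi\nu N}$. The ratio of the PDF to the one for $\nu=0$ thus lies
between $e^{-2\pi|\nu|N}$ and $e^{2\pi|\nu|N}$, and the first claim follows from
\eqref{eq:pairs}. As $d\to0$ we have $\nu\to\infty$, so $\pi_\nu$ concentrates
at $\pi$. Since $T_j(\pi+T_j(x))=x+\pi$, the second claim follows from
\eqref{eq:pdfrec} by induction.
\end{proof}

For a fixed delay and weights in a fixed compact subset of $(0,\infty)$, the
logarithm of the coincidence gain therefore grows at least quadratically with
the number of cells. For a fixed population, on the other hand, inhibition that
arrives very quickly removes all synchrony. At 50 Hz, the 5 ms delay used in
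most simulations of \cite{verduzco} gives $\nu=1$, whereas a delay of 1 ms gives
$\nu\approx6.3$.

\subsection{The effect of input correlation and PRC shape}

Think of $u_j$ as the position of cell $j$ along a beam of parallel fibers.
Suppose that input $m$ has intensity $r_m\ge0$ and one of the profiles
\[
 (c_{jm},g_{jm})=\sqrt{r_m}\,\big(0,e^{\pm u_j}\big)
 \quad\text{or}\quad
 \sqrt{r_m}\,\big(\tanh(u_j-v_m),\sech(u_j-v_m)\big).
\]
The first describes a type II response whose weight decays from one end of the
beam. The second describes a response whose shape changes along the beam.

\begin{corollary}\label{cor:pattern}
If the $u_j$ are distinct and the firing rates $\omega_j$ are held equal, then
for every nonzero input pattern $(r_m)$ the stationary PDF of \eqref{eq:avg}
with this wiring is \eqref{eq:vander}.
\end{corollary}

\begin{proof}
Condition \eqref{eq:aligned} holds with $\nu=0$, taking $f_j$ to be the sum over
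the inputs of $\pm r_me^{\pm2u_j}/2$ or $r_m\tanh(u_j-v_m)$.
\end{proof}

Changing the pattern does change the input correlations. With one active input
they are perfect, and with several different profiles active they are only
partial. For this wiring, the accompanying change in the heterogeneity of the
total drive compensates exactly, for every subset of the cells.

\section{Discussion}

The stationary law of stochastic synchrony has been obtained for aligned
populations of any size. These include the weak-input limit of a feedforward
model with a common train, raised-cosine PRCs, balanced inhibition and arbitrary
distinct positive weights.

\subsection{How the three factors combine}

In an aligned population, input correlation, PRC amplitude and PRC shape do not
act separately. Together they fix the distances $|u_j-u_k|$, and the firing
rates add the single number $\nu$. The remaining parameters $f_j$ affect the
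dynamics but not the stationary law. This is because the law is stationary for
the whole linear family \eqref{eq:Lf}, whose members have the form of
trigonometric Gaudin Hamiltonians \cite{gaudin}. The model of \cite{rowlands},
with equal couplings, is of the rational type, and is the counterpart of
Corollary \ref{cor:rates}.

The simulations in \cite{verduzco} show that input patterns can modulate
synchrony without modulating firing rates. Corollary \ref{cor:pattern} shows
that this depends on the wiring, and that a change in input correlation does not
by itself guarantee it.

\subsection{How general is the solution?}

There are three restrictions. First, the pulse model is solved only as
$\varepsilon\to0$, with $N$ and $d$ fixed, and the limits in Corollary
\ref{cor:delay} and the remarks after it are taken afterwards. Second, the PRCs
contain no higher harmonics. Third, the population must be aligned. Three
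identical cells with the same partial correlation between each pair are not
aligned, since three distinct points on a line cannot be equidistant. The random
connection matrices simulated in \cite{verduzco} are in general not aligned
either. The joint PDF in those cases remains unknown, and the formulas above
provide exact tests, at any population size, for approximations to it.

\begin{thebibliography}{99}

\bibitem{person} A. L. Person and I. M. Raman, Purkinje neuron synchrony elicits
time-locked spiking in the cerebellar nuclei, {\it Nature} 481 (2012), 502--505.

\bibitem{teramae} J. Teramae and D. Tanaka, Robustness of the noise-induced
phase synchronization in a general class of limit cycle oscillators,
{\it Phys. Rev. Lett.} 93 (2004), 204103.

\bibitem{verduzco} S. Verduzco-Flores, How stochastic synchrony could work in
cerebellar Purkinje cells, arXiv:1408.3101 (2014).

\bibitem{nakao} H. Nakao, K. Arai and Y. Kawamura, Noise-induced synchronization
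and clustering in ensembles of uncoupled limit-cycle oscillators,
{\it Phys. Rev. Lett.} 98 (2007), 184101.

\bibitem{marella} S. Marella and G. B. Ermentrout, Class-II neurons display a
higher degree of stochastic synchronization than class-I neurons,
{\it Phys. Rev. E} 77 (2008), 041918.

\bibitem{burton} S. D. Burton, G. B. Ermentrout and N. N. Urban, Intrinsic
heterogeneity in oscillatory dynamics limits correlation-induced neural
synchronization, {\it J. Neurophysiol.} 108 (2012), 2115--2133.

\bibitem{zhou} P. Zhou, S. D. Burton, N. N. Urban and G. B. Ermentrout, Impact
of neuronal heterogeneity on correlated colored noise-induced synchronization,
{\it Front. Comput. Neurosci.} 7 (2013), 113.

\bibitem{nagai} K. H. Nagai and H. Kori, Noise-induced synchronization of a
large population of globally coupled nonidentical oscillators,
{\it Phys. Rev. E} 81 (2010), 065202.

\bibitem{braun} W. Braun, A. Pikovsky, M. A. Matias and P. Colet, Global
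dynamics of oscillator populations under common noise, {\it EPL} 99 (2012),
20006.

\bibitem{pimenova} A. V. Pimenova, D. S. Goldobin, M. Rosenblum and A. Pikovsky,
Interplay of coupling and common noise at the transition to synchrony in
oscillator populations, {\it Sci. Rep.} 6 (2016), 38518.

\bibitem{berezinskii} V. L. Berezinskii, Kinetics of a quantum particle in a
one-dimensional random potential, {\it Sov. Phys. JETP} 38 (1974), 620--627.

\bibitem{fyodorov} Y. V. Fyodorov, The $N$-channel white-noise Schr\"odinger
operator in all three Dyson classes. I, arXiv:2611.21067 (2026).

\bibitem{rowlands} D. A. Rowlands and A. Lamacraft, Noisy spins and the
Richardson--Gaudin model, {\it Phys. Rev. Lett.} 120 (2018), 090401.

\bibitem{matveev} V. B. Matveev and M. A. Salle, {\it Darboux Transformations
and Solitons}, Springer, 1991.

\bibitem{oconnell} N. O'Connell and M. Yor, Brownian analogues of Burke's
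theorem, {\it Stochastic Process. Appl.} 96 (2001), 285--304.

\bibitem{borodin} A. Borodin and G. Olshanski, Infinite random matrices and
ergodic measures, {\it Comm. Math. Phys.} 223 (2001), 87--123.

\bibitem{hairer} M. Hairer, On Malliavin's proof of H\"ormander's theorem,
{\it Bull. Sci. Math.} 135 (2011), 650--666.

\bibitem{agler} J. Agler and N. J. Young, Boundary Nevanlinna--Pick
interpolation via reduction and augmentation, {\it Math. Z.} 268 (2011),
791--817.

\bibitem{gaudin} M. Gaudin, Diagonalisation d'une classe d'hamiltoniens de spin,
{\it J. Physique} 37 (1976), 1087--1098.

\end{thebibliography}

\end{document}
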